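# Box constrained optimal control in prismatic domains: Error estimates for a combination of anisotropic finite element meshes

Claude

*Autonomous unpublished manuscript*

**Abstract** Distributed control of the Poisson equation with Dirichlet or Neumann conditions and box constraints is studied in a prism with a reentrant edge. On one anisotropic graded mesh, the known error bound $O(h^2)$ in $L^2(\Omega)$ costs $O(h^{-3})$ unknowns. We show that $O(h^{-2})$ unknowns, as many as the cross-section alone needs, are enough if the desired state has slightly more than one square integrable derivative along the edge. We use the variational discretization on pentahedral meshes. If the desired state is also bounded and the adjoint state satisfies a measure condition at the switching levels, it suffices to solve $O(|\ln h|)$ independent discrete control problems and to project a linear combination of their adjoint states. Without the measure condition this procedure has no uniform second order bound, whereas a coupled variant remains of second order.

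**Key Words** Optimal control, control constraints, edge singularities, anisotropic finite elements, combination technique, supercloseness.

**AMS subject classification** 65N30, 65N15, 49M25

## 1 Introduction

We consider the problem

$$\min_{u\in U^{\rm ad}}\ \frac12\|Su-y_d\|^2+\frac\nu2\|u\|^2,\qquad U^{\rm ad}=\{u\in L^2(\Omega):u_a\le u\le u_b\},\tag{1.1}$$

with real numbers $\nu>0$ and $u_a<u_b$. Norms and scalar products without index are those of $L^2$. The state $y=Su$ is the weak solution of one of the problems

$$-\Delta y=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,\tag{1.2}$$

$$-\Delta y+y=u\ \text{ in }\Omega,\qquad \partial_ny=0\ \text{ on }\partial\Omega.\tag{1.3}$$

The domain is $\Omega=G\times Z$ with $Z=(0,1)$, and we write $x=(x',z)$. The cross-section $G$ is a bounded Lipschitz polygon whose only reentrant corner lies at the origin. Its angle is $\omega\in(\pi,2\pi)$, and $\lambda=\pi/\omega$. Since $S$ is self-adjoint, the solution of (1.1) is characterized by

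$$\bar y=S\bar u,\qquad \bar p=S(\bar y-y_d),\qquad \bar u=\Phi(\bar p),\tag{1.4}$$

where $\Phi(t)$ is the projection of $-t/\nu$ onto $[u_a,u_b]$.

Apel, Sirch and Winkler [3] discretize this problem on meshes obtained by extruding a graded triangulation of $G$. They prove the bound $ch^2$ in $L^2(\Omega)$ for the variational discretization of Hinze [14] and for the post-processing approach of Meyer and Rösch [15]. The underlying finite element estimates are due to Apel and Sirch [2], and an extension to general polyhedra is given by Apel, Lombardi and Winkler [1]. With $N\sim h^{-3}$ unknowns, these results yield the rate $N^{-2/3}$. Elements of higher degree improve the rate for the state equation if the data are smoother in all directions [5].

The anisotropic meshes were introduced because isotropic grading spends too many elements along the edge. This suggests asking whether the remaining $h^{-1}$ layers are needed. *Can the accuracy $h^2$ be reached with the $O(h^{-2})$ unknowns of a single cross-section?*

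For linear problems the natural tool is the combination technique of Griebel, Schneider and Zenger [12]. It was analysed by Pflaum and Zhou [19] and by Griebel and Harbrecht [11]; see also [10] for products of domains of different dimension and the removal of logarithmic factors. Nobile and Vanzan [16] apply it to the control of random equations. In [17] they treat control constraints by combining adjoint states and projecting afterwards, and we adopt this idea. Their convergence analysis is restricted to problems without constraints. We know of no analysis in the constrained case. The difficulty is that the technique rests on estimates for mixed second differences, while $\Phi$ is not even differentiable.

In this paper we answer the question affirmatively. Let $y_d$ be bounded and belong to $L^2(G;H^s(Z))$ for some $s>1$. Assume that the set where $\bar p$ is within $\varepsilon$ of one of the levels $-\nu u_a$, $-\nu u_b$ has measure $O(\varepsilon)$. From $O(|\ln h|)$ independent discrete problems with $N\le ch^{-2}$ unknowns in total we construct an admissible control with

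$$\|\bar u-\tilde u_h\|\le ch^2\le cN^{-1}.\tag{1.5}$$

The grading condition is the one of [3]. No smoothness of $y_d$ across the prism and no boundary values of $y_d$ are required. If the measure is only $O(\varepsilon^\kappa)$ with $0<\kappa<1$, the rate is $N^{-2/(3-\kappa)}$, which is still better than $N^{-2/3}$. A coupled variant achieves (1.5) without a measure condition. Unlike [3], we do not divide the pentahedra into tetrahedra, we grade the layers towards the two end faces, and we treat only the variational discretization.

The paper is organized as follows. Section 2 collects regularity results. In Section 3 we introduce the discretization and derive the main results from estimates for the discrete solution operators and from a supercloseness result. These are proved in Sections 4 and 5. Section 6 contains two lower bounds. The first shows that no linear space approximates the adjoint states at a better rate than $N^{-1}$. The second shows that the independent problems do not give a uniform bound (1.5) without the measure condition.

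## 2 Regularity results

In case (1.2) let $\sigma=0$, $V=H_0^1(G)$ and $W=H_0^1(Z)$. In case (1.3) let $\sigma=\frac12$, $V=H^1(G)$ and $W=H^1(Z)$. The expression $(\nabla w,\nabla v)+\sigma(w,v)$ defines coercive forms $a_1$ on $V$ and $a_2$ on $W$. With the associated self-adjoint operators $A_1$ and $A_2$ one has

$$S=(A_1\otimes I+I\otimes A_2)^{-1}.$$

Spaces are complexified whenever a complex parameter occurs. We write $t'$ for the conjugate exponent of $t$ and set

$$\Sigma=\{\zeta\in\mathbb C:|\arg\zeta|\le\tfrac34\pi\}\cup\{0\},\qquad\langle\zeta\rangle=1+|\zeta|,\qquad\mathcal H^s=L^2(G;H^s(Z)).$$

We first recall two facts about the cross-section. Here $r,\varphi$ are polar coordinates, $\eta$ is a smooth cut-off function, and $\Theta(\varphi)$ is $\sin\lambda\varphi$ in case (1.2) and $\cos\lambda\varphi$ in case (1.3).

**Lemma 2.1.** *For $t$ in a neighbourhood of $2$ and $g\in L^t(G)$ there holds*

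$$A_1^{-1}g=w_{\rm reg}+\gamma\,\eta(r)r^\lambda\Theta(\varphi),\qquad\|w_{\rm reg}\|_{W^{2,t}(G)}+|\gamma|\le c\|g\|_{L^t(G)}.\tag{2.1}$$

*For $2\le t<\infty$ and $\zeta\in\Sigma$ there holds*

$$\|(A_1+\zeta)^{-1}\|_{L^t\to L^t}\le c\langle\zeta\rangle^{-1}.\tag{2.2}$$

*Proof.* The decomposition is given in [13, Section 4.4.3]. For $t$ near $2$, the only singular exponent below $2/t'$ is $\lambda$. The bound in (2.1) follows from the closed graph theorem.

The heat kernel of $A_1$ has a Gaussian upper bound [8, Chapter 3]. A self-adjoint semigroup with this property is holomorphic of angle $\pi/2$ on $L^t$ [18], which gives (2.2) for large $|\zeta|$. For bounded $|\zeta|$ one uses coercivity and $H^1(G)\hookrightarrow L^t(G)$. □

The constraints limit the smoothness of the control, but they leave more than one derivative along the edge.

**Lemma 2.2.** *For $y_d\in L^2(\Omega)$ and $1<s<\frac32$ one has*

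$$\|\bar y\|_{L^\infty(\Omega)}+\|\bar y\|_{\mathcal H^2}\le c,\qquad\|\bar u\|_{\mathcal H^s}\le c(1+\|y_d\|).$$

*Proof.* The maximum principle and $\bar u\in U^{\rm ad}$ bound $\bar y$ in $L^\infty(\Omega)$. Expansion in eigenfunctions gives $\|(I\otimes A_2)Sf\|\le\|f\|$, so $S$ is bounded from $L^2(\Omega)$ into $\mathcal H^2$. By a theorem of Bourdaud and Meyer [6], $\||v|\|_{H^s(Z)}\le c\|v\|_{H^s(Z)}$ for real functions $v$ and $s<\frac32$. We apply this for almost every $x'$ to

$$\bar u=\tfrac12\big(u_a+u_b+|\bar p/\nu+u_a|-|\bar p/\nu+u_b|\big)$$

and integrate over $G$. □

## 3 Discretization

For $0<h\le1$ let $\mathcal T_h$ be a shape-regular triangulation of $G$. The diameter $h_\tau$ of a triangle $\tau$ and its distance $r_\tau$ to the origin are assumed to satisfy

$$h_\tau\sim h^{1/\mu}\ \text{ if }r_\tau=0,\qquad h_\tau\sim hr_\tau^{1-\mu}\ \text{ if }r_\tau>0,\qquad\text{with }0<\mu<\lambda.\tag{3.1}$$

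This assumption is made throughout. The triangulations need not be nested. The space $V_h\subset V$ of continuous piecewise linear functions has dimension at most $ch^{-2}$.

For $k\in\{1,\frac12,\frac14,\dots\}$ we divide $Z$ by the nodes

$$\tfrac12(ik)^3\quad\text{and}\quad1-\tfrac12(ik)^3,\qquad i=0,\dots,1/k.$$

This gives $2/k$ intervals with lengths between $k^3/2$ and $3k/2$. The corresponding spaces $W_k\subset W$ of piecewise linear functions are nested. The grading of the layers will be needed only in the Dirichlet case.

We also put $V_0=V$ and $W_0=W$. For $h,k\ge0$ let $S_{h,k}$ be the Galerkin solution operator on the closure of $V_h\otimes W_k$ in $H^1(\Omega)$. Thus $S_{0,0}=S$, and for $h,k>0$ one has the usual finite element method on pentahedra. The variational discretization of (1.1) is

$$y_{h,k}=S_{h,k}u_{h,k},\qquad p_{h,k}=S_{h,k}(y_{h,k}-y_d),\qquad u_{h,k}=\Phi(p_{h,k}).\tag{3.2}$$

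It has a unique solution. The cases $h=0$ and $k=0$ serve only the analysis.

Given a small $h>0$, we set

$$n=\lceil\log_2(1/h)\rceil,\qquad h_j=(j+1)2^{j/2}h,\qquad k_j=2^{-j},\qquad j=0,\dots,n.$$

Small means that $h_n\le1$. For a family $v_{h,k}$ of functions or operators we define its combination and its mixed difference by

$$v_h^c=v_{h_0,k_0}+\sum_{j=1}^n\big(v_{h_j,k_j}-v_{h_j,k_{j-1}}\big),\qquad(Dv)_{h,k}=v_{h,k}-v_{h,0}-v_{0,k}+v_{0,0}.\tag{3.3}$$

The dimensions of the $2n+1$ spaces in the combination add up to

$$N\le c\sum_{j=0}^nh_j^{-2}k_j^{-1}=ch^{-2}\sum_{j=0}^n(j+1)^{-2}\le ch^{-2}.\tag{3.4}$$

Telescoping yields

$$v_h^c-v_{0,0}=(v_{h,0}-v_{0,0})+(v_{0,k_n}-v_{0,0})+(Dv)_{h_0,k_0}+\sum_{j=1}^n\big((Dv)_{h_j,k_j}-(Dv)_{h_j,k_{j-1}}\big).\tag{3.5}$$

The following estimates hold for every ratio of $h$ and $k$. We abbreviate $\ell_k=1+|\ln k|$.

**Lemma 3.1.** *There is an exponent $q\in(2,3)$ such that, for $2\le t<\infty$, $1<s\le\frac76$ and $h,k\ge0$,*

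$$\|S_{h,k}f\|_{L^t(\Omega)}\le c\|f\|,\tag{3.6}$$

$$\|(S_{h,k}-S_{0,k})f\|\le ch^2\|f\|,\qquad\|(S_{h,k}-S_{h,0})f\|\le ck^2\|f\|,\tag{3.7}$$

$$\|(S_{h,0}-S)f\|_{L^q(\Omega)}\le ch^2\big(\|f\|_{L^\infty(\Omega)}+\|f\|_{\mathcal H^1}\big),\tag{3.8}$$

*and, if $k>0$,*

$$\|(S_{0,k}-S)f\|_{L^t(\Omega)}\le ck^2\ell_k\|f\|_{L^t(\Omega)},\tag{3.9}$$

$$\|(DS)_{h,k}f\|\le ch^2k^s\ell_k\|f\|_{\mathcal H^s}.\tag{3.10}$$

The proof is given in Section 4. The next lemma is the stability argument of [14], written in terms of residuals.

**Lemma 3.2.** *Let $K$ be bounded and self-adjoint on $L^2(\Omega)$, and let $y=Ku$, $p=K(y-y_d)$, $u=\Phi(p)$. If $\hat y,\hat p\in L^2(\Omega)$ satisfy*

$$\hat y=K\Phi(\hat p)+\eta_1,\qquad\hat p=K(\hat y-y_d)+\eta_2,$$

*then*

$$\|\Phi(\hat p)-u\|+\|\hat y-y\|+\|\hat p-p\|\le c(\|\eta_1\|+\|\eta_2\|),$$

*where $c$ depends only on $\nu$ and a bound for $\|K\|$.*

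*Proof.* With $w=\Phi(\hat p)-u$ one has $\hat y-y=Kw+\eta_1$ and $\hat p-p=K^2w+K\eta_1+\eta_2$. The monotonicity of the projection gives

$$\nu\|w\|^2\le-(w,\hat p-p)=-\|Kw\|^2-(w,K\eta_1+\eta_2).$$

This bounds $w$, and the two identities bound the other terms. □

**Corollary 3.3.** *For $v\in\{u,y,p\}$ and $h,k\ge0$ there holds*

$$\|v_{h,k}-v_{0,k}\|\le ch^2(1+\|y_d\|),\qquad\|v_{h,k}-v_{h,0}\|\le ck^2(1+\|y_d\|).$$

*Proof.* Apply Lemma 3.2 with $K=S_{h,k}$ to $(y_{0,k},p_{0,k})$ and to $(y_{h,0},p_{h,0})$. The residuals are bounded by (3.6) and (3.7). □

The function $\Phi$ has kinks at $-\nu u_a$ and $-\nu u_b$. We introduce

$$d(x)=\min\{|\bar p(x)+\nu u_a|,\ |\bar p(x)+\nu u_b|\}$$

and, for $0<\kappa\le1$, the condition

$$|\{x\in\Omega:d(x)\le\varepsilon\}|\le c_M\varepsilon^\kappa\qquad\text{for all }\varepsilon>0.\tag{3.11}$$

Conditions of this form are known from bang-bang control [9]. Here (3.11) takes the place of the assumption on the active set in [3].

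The condition holds with $\kappa=1$ if $\bar p$ is continuous on $\bar\Omega$ and each zero of $d$ in $\bar\Omega$ has a neighbourhood in which some directional derivative of $\bar p$ has a positive lower bound. This follows by integration along lines and compactness. In particular, the boundary of the active set may cross the singular edge.

The central result is that the discrete solution is superclose to a sum of solutions in which at most one direction is discretized.

**Theorem 3.4.** *Let $y_d\in L^\infty(\Omega)\cap\mathcal H^s$ for some $s>1$, and let (3.11) hold. Then there is $\delta>0$ such that for all $h,k>0$*

$$\|y_{h,k}-(y_{h,0}+y_{0,k}-\bar y)\|+\|p_{h,k}-(p_{h,0}+p_{0,k}-\bar p)\|\le ch^2k^{\kappa+\delta}.$$

*The data $y_d$ enter $c$ only through $c_M$ and the norms of $y_d$ in $L^\infty(\Omega)$ and $\mathcal H^s$.*

The proof is the subject of Section 5. We now solve (3.2) independently on the $2n+1$ meshes in (3.3) and define

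$$\tilde u_h=\Phi(p_h^c)\in U^{\rm ad}.\tag{3.12}$$

**Theorem 3.5.** *Under the assumptions of Theorem 3.4, and with the same dependence of the constant,*

$$\|\bar u-\tilde u_h\|+\|\bar y-y_h^c\|+\|\bar p-p_h^c\|\le ch^{4/(3-\kappa)}\le cN^{-2/(3-\kappa)}.$$

*In particular, for $\kappa=1$ the error is $O(h^2)$ with $O(h^{-2})$ unknowns.*

*Proof.* Let $v\in\{y,p\}$. By Corollary 3.3 and $k_n\le h$, the first two terms in (3.5) are bounded by $ch^2$.

For $k\in\{k_j,k_{j-1}\}$, Theorem 3.4 bounds $\|(Dv)_{h_j,k}\|$ by $ch_j^2k_j^{\kappa+\delta}$, and Corollary 3.3 bounds it by $ck_j^2$. We take the geometric mean with weight $\theta=2/(3-\kappa)\le1$. Since $h_j^2=(j+1)^2h^2/k_j$ and $\theta(\kappa-1)+2(1-\theta)=0$, this gives

$$\|(Dv)_{h_j,k}\|\le c\big(h_j^2k_j^{\kappa+\delta}\big)^\theta k_j^{2(1-\theta)}=ch^{2\theta}(j+1)^{2\theta}2^{-j\theta\delta}.$$

The sum over $j$ is at most $ch^{2\theta}$. The estimate for the control follows from the Lipschitz continuity of $\Phi$, and the bound in terms of $N$ follows from (3.4). □

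The measure condition can be avoided by combining the operators instead of the solutions. The operator $S_h^c$ defined by (3.3) is self-adjoint, and its range has dimension at most $N$.

**Theorem 3.6.** *Let $y_d\in\mathcal H^s$ for some $s>1$. Let $u_h^*$ be the solution of (1.1) with $S$ replaced by $S_h^c$, and let $y_h^*$, $p_h^*$ be the corresponding state and adjoint state. Then*

$$\|\bar u-u_h^*\|+\|\bar y-y_h^*\|+\|\bar p-p_h^*\|\le ch^2(1+\|y_d\|_{\mathcal H^s}).$$

*Proof.* We may assume $s\le\frac76$. By (3.6) and (3.7) one has $\|S_h^c\|\le c+c\sum_jk_j^2\le c$. From (3.5), (3.7) and (3.10) we obtain

$$\|(S_h^c-S)f\|\le ch^2\Big(1+\sum_{j\ge0}(j+1)^32^{-j(s-1)}\Big)\|f\|_{\mathcal H^s}\le ch^2\|f\|_{\mathcal H^s}.$$

Now apply Lemma 3.2 with $K=S_h^c$ to $(\bar y,\bar p)$. The residuals are $(S-K)\bar u$ and $(S-K)(\bar y-y_d)$, and Lemma 2.2 completes the proof. □

**Remark 3.7.** The load vectors in (3.2) can be computed element by element in closed form. On a pentahedron with base $\tau$, the function $p_{h,k}$ is affine in $x'$ for fixed $z$. The integral over $\tau$ of $\Phi(p_{h,k})$ times a shape function is rational in $z$, except at the at most six heights where a vertex value crosses a kink of $\Phi$. The denominators are products of linear factors.

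Hence the method of Theorem 3.5 needs only $O(h^{-2})$ elements in total. In Theorem 3.6, by contrast, the load vectors involve the common refinement of all meshes, so only the number of unknowns is reduced. We do not analyse iterative solvers, and we make no claim for tetrahedral meshes or piecewise constant controls.

## 4 Properties of the operators $S_{h,k}$

For $\zeta\in\Sigma$ let $w=X_h(\zeta)g\in V_h$ solve

$$a_1(w,v)+\zeta(w,v)=(g,v)\qquad\text{for all }v\in V_h.$$

Define $Y_k(\zeta)$ in the same way with $a_2$ and $W_k$. Expansion in eigenfunctions shows, for $h,k\ge0$ and $B\in\{X_h,Y_k\}$, that

$$\|B(\zeta)\|_{L^2\to L^2}\le c\langle\zeta\rangle^{-1},\qquad\|B(\zeta)\|_{L^2\to H^1}\le c\langle\zeta\rangle^{-1/2}.\tag{4.1}$$

Together with $\|v\|_{L^\infty(Z)}^2\le c\|v\|\|v\|_{H^1(Z)}$ this gives

$$\|Y_k(\zeta)\|_{L^2\to L^\infty}\le c\langle\zeta\rangle^{-3/4}.\tag{4.2}$$

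We set $E_h=X_0-X_h$ and $F_k=Y_0-Y_k$. From $X_h(\zeta)=X_h(0)(I-\zeta X_h(\zeta))=(I-\zeta X_h(\zeta))X_h(0)$ one obtains the well-known identities

$$E_h(\zeta)=(I-\zeta X_h(\zeta))E_h(0)(I-\zeta X_0(\zeta)),\qquad F_k(\zeta)=(I-\zeta Y_k(\zeta))F_k(0)(I-\zeta Y_0(\zeta)).\tag{4.3}$$

Let $\mathcal C$ consist of the two rays $\arg\zeta=\pm\pi/4$, oriented by increasing imaginary part. For $\alpha,\beta>0$ the residue theorem gives

$$\frac1{2\pi i}\int_{\mathcal C}\frac{d\zeta}{(\alpha-\zeta)(\beta+\zeta)}=\frac1{\alpha+\beta}.\tag{4.4}$$

Applying this to products of eigenfunctions, we find

$$S_{h,k}=\frac1{2\pi i}\int_{\mathcal C}X_h(-\zeta)\otimes Y_k(\zeta)\,d\zeta.\tag{4.5}$$

The two directions can therefore be studied separately. We begin with the cross-section, where we use a perturbation argument of Meyers type; compare [7, Section 8.6].

**Lemma 4.1.** *One has $\|E_h(\zeta)\|_{L^2\to L^2}\le ch^2$ for $\zeta\in\Sigma$. Moreover, there are $q\in(2,3)$ and $\beta_*>0$ such that*

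$$\|E_h(\beta)\|_{L^q\to L^q}\le ch^2\qquad\text{for }0\le\beta\le\beta_*h^{-2}.$$

*Proof.* Let $t$ be so close to $2$ that (2.1) holds and $\mu<\lambda-1+2/t$. We first show

$$\inf_{v\in V_h}\|A_1^{-1}g-v\|_{W^{1,t}(G)}\le ch\|g\|_{L^t(G)}.\tag{4.6}$$

For $w_{\rm reg}$ this is the standard estimate for nodal interpolation. For the singular function, the triangles at the origin contribute $ch^{(\lambda-1+2/t)/\mu}\le ch$. The other triangles contribute at most $ch\|r^{1-\mu}r^{\lambda-2}\|_{L^t(G)}\le ch$.

Let $V^t$ be $W_0^{1,t}(G)$ or $W^{1,t}(G)$, according to the boundary condition. The Scott–Zhang projection $P_h$ onto $V_h$ is bounded on $V^t$ uniformly in $h$ [20]. Define $B:V^t\to(V^{t'})^*$ by

$$\langle Bw,v\rangle=a_1(P_hw,P_hv)+a_1(w-P_hw,v-P_hv).$$

This operator is uniformly bounded for $\frac32\le t\le3$. For $t=2$ it satisfies $\langle Bw,w\rangle\ge\frac12a_1(w,w)$.

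The spaces $V^t$ and their duals form complex interpolation scales. Shneiberg's theorem states that an operator which is bounded between two such scales and invertible at one interior point is invertible nearby. The size of the neighbourhood and the bound for the inverse depend only on the given bounds [4, Appendix A]. Hence we can fix $q\in(2,3)$ such that $\|w\|_{V^q}\le c\|Bw\|_{(V^{q'})^*}$ uniformly in $h$, and such that (4.6) holds for $q$ and $q'$.

The Ritz projection $w_h$ of $w\in V^q$ satisfies $\langle Bw_h,v\rangle=a_1(w,P_hv)$. It is therefore stable in $V^q$, and (4.6) gives $\|E_h(0)g\|_{V^q}\le ch\|g\|_{L^q}$. By Galerkin orthogonality and (4.6) with $t=q'$,

$$|(E_h(0)g,\phi)|=\inf_{v\in V_h}|a_1(E_h(0)g,A_1^{-1}\phi-v)|\le ch^2\|g\|_{L^q}\|\phi\|_{L^{q'}}.$$

Thus $\|E_h(0)\|_{L^q\to L^q}\le ch^2$. The same argument applies with $q=2$, and then (4.1) and (4.3) yield the first assertion.

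For the second assertion, insert $X_h=X_0-E_h$ into (4.3) and use (2.2). This gives

$$\|E_h(\beta)\|_{L^q\to L^q}\le ch^2\big(1+\beta\|E_h(\beta)\|_{L^q\to L^q}\big).$$

The last term is absorbed if $\beta h^2$ is small enough. □

We turn to the interval $Z$ and denote nodal interpolation by $I_k$.

**Lemma 4.2.** *Let $k>0$. One has $\|F_k(\zeta)\|_{L^2\to L^2}\le ck^2$ for $\zeta\in\Sigma$, and*

$$\|F_k(\zeta)\|_{L^t\to L^t}\le c\min\{k^2,\langle\zeta\rangle^{-1}\}\qquad\text{for }\zeta\in\mathcal C,\quad2\le t\le\infty.$$

*Proof.* For $w=Y_0(0)g$ and $v\in W_k$ one has $a_2(w-I_kw,v)=\sigma(w-I_kw,v)$. Consequently,

$$F_k(0)g=(I-\sigma Y_k(0))(w-I_kw).$$

By (4.1) and (4.2), the norm of $F_k(0)$ is at most $ck^2$ both in $L^2$ and in $L^\infty$. In view of (4.3) and the Riesz–Thorin theorem, it remains to prove

$$\|Y_k(\zeta)\|_{L^\infty\to L^\infty}\le c\langle\zeta\rangle^{-1}\qquad\text{for }\zeta\in\mathcal C,\quad k\ge0.\tag{4.7}$$

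For $|\zeta|\le1$ this follows from (4.2). Let $|\zeta|>1$, $k>0$ and $w=Y_k(\zeta)g\ne0$. After multiplying $g$ by a number of modulus one, there is a node at which $w$ takes the value $M=\|w\|_{L^\infty}$. Let $\phi$ be the hat function of this node and $m=\int_Z\phi$. Then

$$\operatorname{Re}(w',\phi')\ge0,\qquad\big|(w,\phi)-\tfrac23mM\big|\le\tfrac13mM.$$

We test with $\phi$ and take real parts. Since $|\arg(\zeta+\sigma)|\le\pi/4$, we get

$$\tfrac13(\sqrt2-1)\,|\zeta+\sigma|\,mM\le m\|g\|_{L^\infty}.$$

This proves (4.7) for $k>0$. The case $k=0$ follows by letting $k\to0$, because $Y_k(\zeta)g\to Y_0(\zeta)g$ in $L^2$ by the first assertion. □

In the next lemma, $g$ need not satisfy any boundary condition. Let $Q_k$ be the $L^2$-projection onto $W_k$ and

$$\tilde F_k(\zeta)=F_k(\zeta)-(1+\zeta)^{-1}(I-Q_k).$$

**Lemma 4.3.** *For $1<s\le\frac76$ and $k>0$ there holds*

$$\|I-Q_k\|_{H^s\to L^2}\le ck^s,\qquad\int_{\mathcal C}\|\tilde F_k(\zeta)\|_{H^s\to L^2}\,|d\zeta|\le ck^s\ell_k.$$

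*Proof.* We first show that

$$\langle\zeta\rangle\|F_k(\zeta)g\|\le ck^s\|g\|_{H^s(Z)},\qquad\zeta\in\mathcal C.\tag{4.8}$$

By (4.1) the left-hand side is at most $c\|g\|$. For $g\in D(A_2)$ one has $(I-\zeta Y_0(\zeta))g=Y_0(\zeta)A_2g$, so by (4.3) it is at most $ck^2\|A_2g\|$. Interpolation gives (4.8) on $D(A_2^{s/2})$. This space is $H^s(Z)$ in the Neumann case and $H^s(Z)\cap H_0^1(Z)$ in the Dirichlet case.

It remains to treat the Dirichlet case for affine $g$ with $|g|\le1$. By Lemma 4.2 we may assume $b:=|\zeta|^{1/2}\ge1$. Then $Y_0(\zeta)g=\zeta^{-1}(g-\phi)$ with

$$\phi(z)=\frac{g(0)\sinh(\sqrt\zeta(1-z))+g(1)\sinh(\sqrt\zeta z)}{\sinh\sqrt\zeta},\qquad|\phi^{(i)}(z)|\le cb^ie^{-b\min\{z,1-z\}/2}$$

for $i=0,1,2$. Let $\|v\|_b=\|v'\|+b\|v\|$ and $e=F_k(\zeta)g$. Céa's lemma gives

$$\|e\|_b\le cb^{-2}\|\phi-I_k\phi\|_b.$$

The two end intervals contribute at most $cbk^{3/2}$ to $\|\phi-I_k\phi\|_b$. Every other interval $J\subset(0,\frac12)$ has length at most $ckz^{2/3}$ for all $z\in J$, and the situation in $(\frac12,1)$ is symmetric. These intervals contribute at most

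$$ckb^2\|z^{2/3}e^{-bz/2}\|_{L^2(0,\infty)}\le ckb^{5/6}.$$

Furthermore, $\|e\|\le c\min\{k,b^{-1}\}\|e\|_b$. For $kb>1$ this is trivial. For $kb\le1$ it follows by duality, since $\psi=Y_0(\bar\zeta)e$ satisfies $\|\psi''\|\le c\|e\|$ and hence $\|\psi-I_k\psi\|_b\le ck\|e\|$. Altogether,

$$b^2\|e\|\le c\min\{k,b^{-1}\}\big(bk^{3/2}+kb^{5/6}\big)\le ck^{7/6},$$

which proves (4.8).

Next, $H^s(Z)\hookrightarrow H^{1/4}(Z)=D(A_2^{1/8})$, and the eigenvalues of $a_2$ on $W_k$ are at most $ck^{-6}$. Every discrete or continuous eigenvalue $\beta$ satisfies

$$\Big|\frac{1+\zeta}{\beta+\zeta}-1\Big|\le c\,\beta^{1/8}\langle\zeta\rangle^{-1/8}.$$

We apply this to $(1+\zeta)Y_0(\zeta)-I$ and to $(1+\zeta)Y_k(\zeta)-Q_k$ and obtain

$$\|(1+\zeta)\tilde F_k(\zeta)\|_{H^s\to L^2}\le ck^{-1}\langle\zeta\rangle^{-1/8}.$$

Letting $|\zeta|\to\infty$ in (4.8) now gives the first assertion. It follows that

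$$\|\tilde F_k(\zeta)\|_{H^s\to L^2}\le c\langle\zeta\rangle^{-1}\min\{k^s,k^{-1}\langle\zeta\rangle^{-1/8}\},$$

and integration gives the second. □

*Proof of Lemma 3.1.* By Minkowski's inequality, the norm of a tensor product as an operator from $L^2$ into $L^t$, $t\ge2$, is bounded by the product of the norms of its factors. By (4.1), (4.2) and $H^1(G)\hookrightarrow L^t(G)$, the integrand in (4.5) has norm at most $c\langle\zeta\rangle^{-5/4}$. This proves (3.6).

Let $(\beta_m,e_m)$ be the orthonormal eigenpairs of $a_2$ on $W_k$, and let $f_m=\int_Zf(\cdot,z)e_m(z)\,dz$. Then

$$(S_{0,k}-S_{h,k})f=\sum_m\big(E_h(\beta_m)f_m\big)\otimes e_m.\tag{4.9}$$

Parseval's identity and Lemma 4.1 give the first estimate in (3.7). The second follows from Lemma 4.2 when the two directions are interchanged.

For (3.8) we use (4.9) with $k=0$ and normalize $\|f\|_{L^\infty}+\|f\|_{\mathcal H^1}=1$. Now the $e_m$ are sine or cosine functions and $\beta_m\sim(1+m)^2$. One has $\|f_m\|_{L^\infty(G)}\le c$ and, after integration by parts, $\|f_m\|\le c(1+m)^{-1}$. Hence $\|f_m\|_{L^q(G)}\le c(1+m)^{-2/q}$. We claim that

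$$\|E_h(\beta_m)f_m\|_{L^q(G)}\le ch^2(1+m)^{-2/q}.$$

For $\beta_m\le\beta_*h^{-2}$ this follows from Lemma 4.1. Otherwise we use the inequality $\|v\|_{L^q(G)}\le c\|v\|^{2/q}\|v\|_{H^1(G)}^{1-2/q}$ and (4.1). They bound the left-hand side by

$$c\beta_m^{-1/2-1/q}(1+m)^{-1}\le c\beta_m^{-1}(1+m)^{-2/q}\le ch^2(1+m)^{-2/q}.$$

The inequalities of Hausdorff–Young in $z$ and of Minkowski in $x'$ now yield

$$\|(S-S_{h,0})f\|_{L^q(\Omega)}\le ch^2\Big(\sum_m(1+m)^{-2q'/q}\Big)^{1/q'}.$$

The series converges because $q<3$.

By (4.5), (2.2) and Lemma 4.2,

$$\|S-S_{0,k}\|_{L^t\to L^t}\le c\int_{\mathcal C}\langle\zeta\rangle^{-1}\min\{k^2,\langle\zeta\rangle^{-1}\}\,|d\zeta|\le ck^2\ell_k,$$

which is (3.9). Finally, (4.5) and (4.4) with $\beta=1$ give

$$(DS)_{h,k}=\frac1{2\pi i}\int_{\mathcal C}E_h(-\zeta)\otimes F_k(\zeta)\,d\zeta=E_h(1)\otimes(I-Q_k)+\frac1{2\pi i}\int_{\mathcal C}E_h(-\zeta)\otimes\tilde F_k(\zeta)\,d\zeta.$$

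Estimate (3.10) follows from Lemmas 4.1 and 4.3. □

## 5 Proof of the supercloseness result

The following inequality replaces the missing second derivative of $\Phi$.

**Lemma 5.1.** *Let $p,\xi,\chi\in\mathbb R$ and $0\le\vartheta\le1$. Let $d>0$ be the distance of $p$ to $\{-\nu u_a,-\nu u_b\}$. Then*

$$|\Phi(p+\xi+\chi)-\Phi(p+\xi)-\Phi(p+\chi)+\Phi(p)|\le\frac4\nu\,|\xi|\Big(\frac{|\chi|}d\Big)^\vartheta.$$

*Proof.* By Lipschitz continuity, the left-hand side is at most $\frac2\nu\min\{|\xi|,|\chi|\}$. It vanishes if $|\xi|+|\chi|\le d$, since $\Phi$ is affine on $[p-d,p+d]$. Otherwise $\max\{|\xi|,|\chi|\}\ge d/2$, and hence $\min\{|\xi|,|\chi|\}\le2|\xi||\chi|/d$. In all cases we obtain the bound $\frac4\nu|\xi|\min\{1,|\chi|/d\}$, which implies the assertion. □

*Proof of Theorem 3.4.* We may assume $s\le\frac76$. Let $K=S_{h,k}$ and

$$\hat v=v_{h,0}+v_{0,k}-\bar v\qquad\text{for }v\in\{u,y,p\}.$$

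We show that $(\hat y,\hat p)$ solves (3.2) up to small residuals. The linear equations in (3.2) give

$$K\hat u-\hat y=(K-S_{h,0})(u_{h,0}-\bar u)+(K-S_{0,k})(u_{0,k}-\bar u)+(DS)_{h,k}\bar u,$$

$$K(\hat y-y_d)-\hat p=(K-S_{h,0})(y_{h,0}-\bar y)+(K-S_{0,k})(y_{0,k}-\bar y)+(DS)_{h,k}(\bar y-y_d).$$

In each line the first two terms are bounded by $ch^2k^2$, by (3.7) and Corollary 3.3. For the third term we use (3.10) and Lemma 2.2. Hence

$$\|K\hat u-\hat y\|+\|K(\hat y-y_d)-\hat p\|\le ch^2k^s\ell_k.\tag{5.1}$$

It remains to estimate $\rho=\Phi(\hat p)-\hat u$. We write $\hat p=\bar p+\xi+\chi$ with

$$\xi=p_{h,0}-\bar p=(S_{h,0}-S)(\bar y-y_d)+S_{h,0}(y_{h,0}-\bar y),$$

$$\chi=p_{0,k}-\bar p=(S_{0,k}-S)(\bar y-y_d)+S_{0,k}(y_{0,k}-\bar y).$$

From (3.6), (3.8), (3.9), Lemma 2.2 and Corollary 3.3 we conclude, for every $t\in[2,\infty)$,

$$\|\xi\|_{L^q(\Omega)}\le ch^2,\qquad\|\chi\|_{L^t(\Omega)}\le ck^2\ell_k.\tag{5.2}$$

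Since $q>2$, we can choose first $\vartheta$, then $\kappa_1\in(0,\kappa)$, and then a large finite $t$ such that

$$\frac\kappa2<\vartheta<\frac\kappa{q'},\qquad\frac\vartheta{\kappa_1}<\frac1{q'},\qquad\frac1q+\frac\vartheta t+\frac\vartheta{\kappa_1}\le\frac1{t'}.$$

Condition (3.11) implies that $d>0$ almost everywhere and $\int_\Omega d^{-\kappa_1}\le c$. Pointwise, $\rho$ is the mixed difference in Lemma 5.1 with $p=\bar p$. Hölder's inequality and (5.2) therefore give

$$\|\rho\|_{L^{t'}(\Omega)}\le c\,\|\xi\|_{L^q(\Omega)}\|\chi\|_{L^t(\Omega)}^\vartheta\Big(\int_\Omega d^{-\kappa_1}\Big)^{\vartheta/\kappa_1}\le ch^2(k^2\ell_k)^\vartheta.$$

Since $K$ is self-adjoint, (3.6) implies

$$\|K\rho\|\le c\|\rho\|_{L^{t'}(\Omega)}\le ch^2(k^2\ell_k)^\vartheta.\tag{5.3}$$

We now apply Lemma 3.2 with

$$\eta_1=\hat y-K\hat u-K\rho,\qquad\eta_2=\hat p-K(\hat y-y_d).$$

By (5.1) and (5.3), the assertion holds for every $\delta$ with $0<\delta<\min\{s,2\vartheta\}-\kappa$. Such a $\delta$ exists because $s>1\ge\kappa$ and $2\vartheta>\kappa$. □

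## 6 Lower bounds

Both results of this section concern the worst case over a bounded set of desired states. They rest on a classical argument from the theory of widths.

**Lemma 6.1.** *Let $\mathcal D=G$ or $\mathcal D=Z$, and let $m\ge1$ real linear functionals on $C_0^\infty(\mathcal D)$ be given. There is a function $w\in C_0^\infty(\mathcal D)$ in their common kernel with*

$$|w|\le1,\qquad|\{w=1\}|\ge c,\qquad|\{w=-1\}|\ge c,\qquad\|w\|_{C^i}\le c_im^{i/\dim\mathcal D}\quad(i\in\mathbb N).$$

*The positive constants do not depend on $m$ or on the functionals.*

*Proof.* Fix a smooth function $\psi$ with compact support in the open unit square or unit interval. Let $|\psi|\le1$, and let $\psi$ take each of the values $\pm1$ on a set of positive measure. Divide a fixed square or interval in $\mathcal D$ into $M$ congruent cells, $2m\le M\le cm$, and place a scaled copy $\psi_i$ of $\psi$ in each cell.

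The vectors $\alpha\in[-1,1]^M$ for which $w=\sum_i\alpha_i\psi_i$ lies in the common kernel form a nonempty polytope. At a vertex of this polytope, at least $M-m\ge M/2$ coordinates equal $\pm1$. The corresponding $w$ has the stated properties. □

**Proposition 6.2.** *Let $u_a<0<u_b$ and $1<s\le2$. There are constants $c,C,c_M>0$ with the following property. For every subspace $X\subset L^2(\Omega)$ of dimension $N\ge1$ there is a desired state such that $\|y_d\|_{L^\infty}+\|y_d\|_{\mathcal H^s}\le C$, condition (3.11) holds with $\kappa=1$, and*

$$\inf_{v\in X}\|\bar p-v\|\ge cN^{-1}.$$

*Proof.* Fix $\chi\in C_0^\infty(Z)$ with $0\le\chi\le1$ and $\chi\not\equiv0$. By Lemma 6.1 we choose $w$ on $G$ such that $w\otimes\chi$ is orthogonal to $X$. With $d_0=\frac\nu2\min\{-u_a,u_b\}$ we set

$$\bar p=d_0N^{-1}w\otimes\chi,\qquad\bar u=-\bar p/\nu,\qquad y_d=S\bar u-(-\Delta+2\sigma)\bar p.$$

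Then (1.4) holds. Moreover $d\ge d_0$, which gives (3.11). Since $\|w\|_{C^2}\le cN$, the norms of $y_d$ are bounded. The distance of $\bar p$ to $X$ is $\|\bar p\|\ge cN^{-1}$. □

The last result shows that no finite order of smoothness along the edge can replace (3.11) in Theorem 3.5.

**Proposition 6.3.** *Consider (1.3) with $u_a=0$, $u_b=1$ and $\nu\ge\nu_0$, where $\nu_0$ depends only on $G$. For every $s>1$ there are $c,C>0$ such that, for every sufficiently small $h$, some desired state with $\|y_d\|_{L^\infty}+\|y_d\|_{\mathcal H^s}\le C$ satisfies*

$$\|\bar u-\tilde u_h\|\ge c\,h^{2(s+2)/(s+3)}.$$

*Proof.* Choose an integer $l$ with $0\le l<n$ and $2^{l(s+3)}\sim h^{-2}$, and put $\varepsilon=2^{-l(s+2)}$. Then

$$\sum_{j=l+1}^n\dim V_{h_j}\le ch^{-2}2^{-l}\le c/\varepsilon,\qquad\dim W_{k_l}\le c2^l.$$

Lemma 6.1 provides functions $w$ on $G$ and $v$ on $Z$ such that

$$g_1=\varepsilon(w-\Delta w)\perp V_{h_j}\ \text{ for }l<j\le n,\qquad g_2=\varepsilon(v-v'')\perp W_{k_l}.$$

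We regard $g_1$ and $g_2$ as functions on $\Omega$ and set $y_d=g_1+g_2$. The bounds in Lemma 6.1 and interpolation show that $\|g_1\|_{L^\infty}+\|g_2\|_{H^s(Z)}\le c$. Hence $y_d$ is bounded as required. Moreover, $Sg_1=\varepsilon w$ and $Sg_2=\varepsilon v$.

We first compute $p_h^c$. Write $p_{h,k}[f]$ and $\bar p[f]$ for the adjoint states belonging to the desired state $f$. By (3.2), $p_{h,k}[f]$ depends on $f$ only through $S_{h,k}f$. The constants are eigenfunctions in all spaces $V_h$ and $W_k$. By uniqueness,

$$p_{h,k}[g_1]=p_{h,0}[g_1],\qquad p_{h,k}[g_2]=p_{0,k}[g_2].$$

The spaces with $j\le l$ in (3.3) are orthogonal to $g_2$. So the first term of $p_h^c$ is $p_{h,0}[g_1]$, and the differences with $1\le j\le l$ vanish. The spaces with $j>l$ are orthogonal to $g_1$, so the remaining differences add up to $p_{0,k_n}[g_2]-p_{0,k_l}[g_2]$. The last function is zero, because $g_2\perp W_{k_l}$ and $\Phi(0)=0$. Corollary 3.3 now gives

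$$\|p_h^c-p^*\|\le ch^2,\qquad p^*=\bar p[g_1]+\bar p[g_2].\tag{6.1}$$

Next we compare $p^*$ with $\bar p=\bar p[g_1+g_2]$. The operator $S$ preserves positivity, and $S1=1$. The Neumann heat kernel tends uniformly to $1/|\Omega|$ for large times, so $Sf\ge c\int_\Omega f$ pointwise for $f\ge0$.

Let $\nu\ge2$, $f\in\{g_1,g_2,g_1+g_2\}$, $\phi=Sf$ and $p=\bar p[f]$. Then $|\phi|\le2\varepsilon\le\nu$ and $p=S^2\Phi(p)-\phi\ge-\phi$. It follows that $0\le\Phi(p)\le2\varepsilon/\nu$. Since $\Phi(-\phi)=\phi_+/\nu$, we obtain in turn

$$0\le p+\phi\le\frac{2\varepsilon}\nu,\qquad\Big|p+\phi-\frac1\nu S^2\phi_+\Big|\le\frac{2\varepsilon}{\nu^2}.\tag{6.2}$$

The function $\Psi=w_++v_+-(w+v)_+$ is nonnegative and equals $1$ on $\{w=1\}\times\{v=-1\}$. Hence $S^2\Psi\ge c_1$ with a constant $c_1>0$ depending only on $G$. For $\nu\ge\nu_0:=\max\{2,12/c_1\}$, estimate (6.2) yields

$$p^*-\bar p\ge\frac{c_1\varepsilon}\nu-\frac{6\varepsilon}{\nu^2}\ge\frac{c_1\varepsilon}{2\nu}\qquad\text{in }\Omega.$$

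The set $\{w=1\}\times\{v=1\}$ has measure at least $c$. On this set, (6.2) also gives $-\nu\le\bar p\le p^*\le0$, and therefore

$$\bar u-\Phi(p^*)=\frac{p^*-\bar p}\nu\ge\frac{c_1\varepsilon}{2\nu^2}.$$

Together with (6.1) we arrive at $\|\bar u-\tilde u_h\|\ge c\varepsilon-Ch^2$. Since $\varepsilon\sim h^{2(s+2)/(s+3)}$, the assertion follows for small $h$. □

## References

[1] Th. Apel, A. L. Lombardi, and M. Winkler. Anisotropic mesh refinement in polyhedral domains: error estimates with data in $L^2(\Omega)$. *ESAIM: M2AN*, 48:1117–1145, 2014.

[2] Th. Apel and D. Sirch. $L^2$-error estimates for Dirichlet and Neumann problems on anisotropic finite element meshes. *Appl. Math.*, 56:177–206, 2011.

[3] Th. Apel, D. Sirch, and G. Winkler. Error estimates for control constrained optimal control problems: Discretization with anisotropic finite element meshes. Preprint, 2008.

[4] P. Auscher, S. Bortz, M. Egert, and O. Saari. Nonlocal self-improving properties: a functional analytic approach. *Tunisian J. Math.*, 1:151–183, 2019.

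[5] C. Băcuță, V. Nistor, and L. T. Zikatanov. Improving the rate of convergence of high-order finite elements on polyhedra II: mesh refinements and interpolation. *Numer. Funct. Anal. Optim.*, 28:775–824, 2007.

[6] G. Bourdaud and Y. Meyer. Fonctions qui opèrent sur les espaces de Sobolev. *J. Funct. Anal.*, 97:351–360, 1991.

[7] S. C. Brenner and L. R. Scott. *The Mathematical Theory of Finite Element Methods.* Springer, third edition, 2008.

[8] E. B. Davies. *Heat Kernels and Spectral Theory.* Cambridge University Press, 1989.

[9] K. Deckelnick and M. Hinze. A note on the approximation of elliptic control problems with bang-bang controls. *Comput. Optim. Appl.*, 51:931–939, 2012.

[10] M. Griebel and H. Harbrecht. On the construction of sparse tensor product spaces. *Math. Comp.*, 82:975–994, 2013.

[11] M. Griebel and H. Harbrecht. On the convergence of the combination technique. In *Sparse Grids and Applications – Munich 2012*, pages 55–74. Springer, 2014.

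[12] M. Griebel, M. Schneider, and C. Zenger. A combination technique for the solution of sparse grid problems. In *Iterative Methods in Linear Algebra*, pages 263–281. North-Holland, 1992.

[13] P. Grisvard. *Elliptic Problems in Nonsmooth Domains.* Pitman, 1985.

[14] M. Hinze. A variational discretization concept in control constrained optimization: The linear-quadratic case. *Comput. Optim. Appl.*, 30:45–61, 2005.

[15] C. Meyer and A. Rösch. Superconvergence properties of optimal control problems. *SIAM J. Control Optim.*, 43:970–985, 2004.

[16] F. Nobile and T. Vanzan. A combination technique for optimal control problems constrained by random PDEs. arXiv:2211.00499.

[17] F. Nobile and T. Vanzan. Multilevel quadrature formulae for the optimal control of random PDEs. arXiv:2407.06678.

[18] E. M. Ouhabaz. Gaussian estimates and holomorphy of semigroups. *Proc. Amer. Math. Soc.*, 123:1465–1474, 1995.

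[19] C. Pflaum and A. Zhou. Error analysis of the combination technique. *Numer. Math.*, 84:327–350, 1999.

[20] L. R. Scott and S. Zhang. Finite element interpolation of nonsmooth functions satisfying boundary conditions. *Math. Comp.*, 54:483–493, 1990.
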